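# Convex ordered median problems with ℓ_p-norms and many demand points in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $p\in[1,\infty)$, we give a randomized algorithm that solves the convex ordered median problem with $M$ demand points in $\mathbb R^d$ and $\ell_p$ distances, to relative error $\varepsilon$, in $(Md+d^{C})\log^{O(1)}(Md/\varepsilon)$ operations of real arithmetic. Here $C$ is an absolute constant. The bound holds for all non-negative demand weights and all non-negative, non-decreasing $\lambda$-weights, and it involves no condition number. For $M\ge d^{C-1}$ it is the size of the input, up to logarithmic factors.

*Keywords:* Continuous location; Ordered median problem; $\ell_p$-norms; Nearly linear time

## 1. Introduction

The ordered median function brings the median, center, cent-dian and $k$-centrum criteria of location theory into one model [1,2]. It sorts the weighted distances from the facility to the clients and multiplies each by a coefficient that depends on its rank. A basic question is how much this flexibility costs in computation.

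A polynomial algorithm for polyhedral gauges in the plane was given in [3]. Espejo, Rodríguez-Chía and Valero [4] treated the planar convex problem with $\ell_p$-norms, $1\le p\le2$. Their Weiszfeld-type method moves through the ordered regions, on each of which the objective is a Weber function. They proved convergence for a smoothed problem under a non-degeneracy hypothesis, without a rate, and observed that handling the regions is expensive. Blanco, Puerto and El Haj Ben Ali [5] obtained polynomial time in every dimension, for rational $p$, through a conic formulation with more than $M^2$ constraints. Cutting plane methods [6,7] need $Md^2+d^3$ operations, up to factors logarithmic in $Md/\varepsilon$. To our knowledge, this is the best published high-accuracy bound for general $\lambda$ when $M$ is large.

Nearly linear time is known for some problems without sorting. Cohen, Lee, Miller, Pachocki and Sidford [8] achieved it for the Euclidean Weber problem. It has also been achieved for dense linear programs with many more constraints than variables [9,10], and recently for sums of many convex functions, each depending on a bounded number of linear forms [11]. These results do not cover our problem, since an $\ell_p$ distance depends on $d$ linear forms and sorting couples all the distances.

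We prove that, for fixed $1\le p<\infty$, every convex ordered median problem can be solved to relative error $\varepsilon$ in
$$(Md+d^C)\log^{O(1)}(Md/\varepsilon)$$
operations (Theorem 5.1). Thus, when $M\ge d^{C-1}$, solving the problem costs no more than evaluating its objective a polylogarithmic number of times.

The algorithm visits a polylogarithmic number of assignments of the $\lambda$-weights to the clients. For each one it builds a smooth convex upper bound on the objective. A random near-minimizer of this bound indicates which weights to exchange. The bound is designed so that, along its path of minimizers, few comparisons between distances change appreciably at each step. This allows us to evaluate it while examining only a small fraction of the clients.

Several tools are borrowed. Monitoring a path with heavy-hitter sketches [12,13] over dyadic time intervals comes from interior point methods [9–11]. We also use well-separated pairs [14], a variant of kinetic tournaments [15], local expansions as in the fast multipole method [16], and the ball walk [17,18]. Random walks with inexact function values were studied in [19]. Reaching high accuracy through repeated crude approximations is in the spirit of [20].

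Section 2 describes the model. Section 3 introduces the approximated problem and proves its stability. Section 4 solves that problem, and Section 5 gives the complete algorithm. Four auxiliary lemmas are proved in Appendix A.

## 2. The model

Let $a_1,\dots,a_M\in\mathbb R^d$, $\omega_i\ge0$ and $0\le\lambda_1\le\dots\le\lambda_M$. We may assume $M,d\ge2$. Put $f_i(x)=\omega_i\|x-a_i\|_p$ and $f=(f_1,\dots,f_M)$, and write $y_{(1)}\le\dots\le y_{(M)}$ for the sorted entries of a vector $y$. The problem is
$$F^*=\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^M\lambda_i f_{(i)}(x).\tag{1}$$
We count arithmetic operations, comparisons, evaluations of $\exp$ and $\ln$, and draws of uniform random numbers at unit cost.

**Notation.** Let $0<\varepsilon<1$ and $\Lambda=\lceil C_0\ln(Md/\varepsilon)\rceil$. The large constant $C_0=C_0(p)$ is chosen last, and the constants in $O(\cdot)$ depend only on $p$.

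- $\tilde O(\cdot)$ hides a factor $\Lambda^{O(1)}$, and $\operatorname{poly}(a)$ means $\tilde O(a^c)$ with $c$ absolute.
- A quantity is *negligible* if it is at most $2^{-\Omega(\Lambda^2)}$. An event holds *with high probability* (w.h.p.) if it fails with negligible probability.
- $v^+=\max(v,0)$, $v^-=\max(-v,0)$ and $[u]=\min(1,u^2)$.

**Normalization.** Apart from trivial cases, we can translate and scale so that
$$\omega_1=\max_i\omega_i=1,\qquad a_1=0,\qquad \lambda_M=1,\qquad\max_if_i(0)=1/M.$$
Then $F(0)\le1$ and $F(x)\ge\max_if_i(x)\ge\|x\|_p$. Hence (1) has a solution $x^*\in X=[-1,1]^d$. Since $f_i(0)\le f_i(x)+f_1(x)\le2F(x)$, we have $F^*\ge1/(2M)$.

Round each $\lambda_i$ up to a multiple of a power of two $\upsilon\in(\varepsilon/(8M),\varepsilon/(4M)]$. This multiplies $F$ by at most $1+\varepsilon/4$ and preserves the properties above. It therefore suffices to solve the rounded problem with additive error $\varepsilon/(8M)$. From now on $F$ denotes the rounded objective, and its minimizer $x^*$ is fixed.

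**Definition 2.1.** A *state* consists of a rearrangement $w$ of $\lambda$ and a point $x^\circ\in X$ that shares no coordinate with a demand point. Let $\ell_i$ be the affine tangent of $f_i$ at $x^\circ$, and put
$$h=\sum_iw_i\ell_i,\qquad \rho=\sum_iw_i(f_i-\ell_i),\qquad R(y)=\sum_i\lambda_iy_{(i)}-\langle w,y\rangle .$$
The *gap* of the state is $G=F^*-h(x^*)$.

The sum $\sum_i\lambda_iy_{(i)}$ is the maximum of $\langle w',y\rangle$ over all rearrangements $w'$ of $\lambda$. Consequently,
$$F-h=R(f)+\rho,\qquad R\ge0,\qquad\rho\ge0,\qquad G\ge0.\tag{2}$$
The algorithm will reduce $G$ geometrically in expectation, without ever computing it.

**Example 2.1.** For the $k$-centrum, let $I$ and $J$ be the sets of clients with $w_i=0$ and $w_i=1$, respectively. Then $R(y)=0$ exactly when $\max_Iy\le\min_Jy$. The next section approximates every $R$ by comparisons of this kind.

## 3. The approximated ordered median problem

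A state is fixed throughout Sections 3 and 4.

### 3.1. Groups

A *group* $e$ is a disjoint union of two non-empty sets of clients $I_e$ and $J_e$, called its *sides*. It has a coefficient $c_e\in[2^{-O(\Lambda)},256]$ such that
$$c_e\le256(w_j-w_i)\qquad(i\in I_e,\ j\in J_e).\tag{3}$$
Put $v_e(y)=\max_{I_e}y-\min_{J_e}y$. A *layer* is a family of pairwise disjoint groups.

**Lemma 3.1.** *In $\tilde O(M)$ operations one can construct $Y=\tilde O(1)$ layers, with $Y$ independent of the state, such that w.h.p. the function $P=\sum_ec_ev_e^+$ satisfies*
$$2R(y)\le P(y)\le256\,Y R(y)\qquad\text{for all }y\in\mathbb R^M.$$

**Proof.** For each power of two $q\le M$, draw $\Lambda^3$ independent uniform colorings of the clients with $q$ colors. A given set of $8q$ clients misses at least $q/4$ colors with probability at most $2^q(3/4)^{8q}\le4^{-q}$. Two given sets of this size therefore share at least $q/2$ colors, except with probability $2^{-q}$. There are at most $M^{16q}$ such pairs of sets. Hence, w.h.p., any two sets of a common size $n$ share at least $n/32$ colors in some coloring: use $8q\le n<16q$, or $q=1$ if $n<8$.

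A layer is specified by a coloring, a power of two $c\in[\upsilon/2,1]$, an offset $o\in\{2,3\}$ and a residue modulo 4. Define the cells $Q_k=\{i:\lfloor w_i/c\rfloor=k\}$. For each $k$ with the given residue and each color, take as sides the clients of that color in $Q_k$ and in $Q_{k+o}$, provided both sets are non-empty. Set $c_e=256c$. These groups are disjoint, and $c<w_j-w_i<4c$ for $i\in Q_k$, $j\in Q_{k+o}$. In particular (3) holds.

For the upper bound, fix a layer. In each of its groups with $v_e(y)>0$, exchange the weights of two clients attaining $v_e(y)$. This increases $\langle w,y\rangle$ by at least $\sum c_ev_e^+/256$, and the increase is at most $R(y)$.

For the lower bound, both $R(y)$ and $P(y)$ are the integrals over $u\in\mathbb R$ of their values at the indicator vector of $\{i:y_i>u\}$. So let $y\in\{0,1\}^M$. Then $R(y)=\sum(w_j-w_i)$ over some disjoint pairs with $y_i=1$, $y_j=0$ and $w_j>w_i$. For each pair, take the largest $c$ for which the cell numbers of $i$ and $j$ differ by at least 2. They then differ by 2 or 3.

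If $n$ pairs are assigned in this way to $(c,k,o)$, they contribute at most $4cn$ to $R$. At least $n/32$ groups formed from these two cells have $v_e(y)=1$, and they contribute at least $8cn$ to $P$. □

We assume from now on that this inequality holds. Put $K=512Y$ and $N=MY$, so that $\sum_e|e|\le N$.

### 3.2. Smoothing

For a group with sides $I,J$ and a vector $z$, define
$$\zeta(z)=\frac1\Lambda\ln\sum_{i\in I}\exp(\Lambda z_i)+\frac1\Lambda\ln\sum_{j\in J}\exp(-\Lambda z_j),\qquad g_e(z)=\ln(1+\exp\zeta(z)).$$
Let $q=\exp\zeta/(1+\exp\zeta)$. On each side, let $\pi$ be the probability distribution proportional to the terms of the corresponding sum. Then
$$v_e\le\zeta\le v_e+1,\qquad v_e^+\le g_e\le v_e^++2,$$
and $\partial_ig_e=q\pi_i$ on $I$, while $\partial_jg_e=-q\pi_j$ on $J$.

Define $\zeta^0,g_e^0,q^0$ in the same way, with $I$ replaced by one dummy index whose coordinate is 0. Thus $\zeta^0$ is the second summand of $\zeta$, and $0\le g^0_e(z)\le2$ for $z\ge0$.

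The smoothing parameter $\theta$ will always lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. The *scales* of $e$ are $t_{e,m}=2^m\theta|e|/c_e$, for $0\le m\le\Lambda^2$. Put
$$\Psi(y,\theta)=\theta\sum_{e,m}|e|\,g_e(y/t_{e,m}),\qquad\Psi^0(y,\theta)=\frac{\theta}{2K}\sum_{e,m}|e|\,g^0_e(y/t_{e,m}).$$
The approximated problem is to minimize over $X$ the function
$$F_\theta(x)=h(x)+(K+\tfrac12)\rho(x)+\Psi(f(x),\theta)+\Psi^0(f(x),\theta).\tag{4}$$
We call $E_\theta(x)=F_\theta(x)-\min_XF_\theta$ the *excess* of $x$.

Since $\theta|e|/t_{e,m}=2^{-m}c_e$, we have, for $y\ge0$,
$$P\le\Psi\le2P+\tilde O(N\theta),\qquad0\le\Psi^0\le\tilde O(N\theta).\tag{5}$$
Each client lies in at most $Y$ groups, so (3) also gives
$$\partial_j\Psi\ge-Kw_j,\qquad\partial_j\Psi^0\ge-w_j/2.\tag{6}$$

**Lemma 3.2.**

1. *$F_\theta(x)$ is jointly convex in $(x,\theta)$ and $2^{O(\Lambda)}$-Lipschitz in $x$, uniformly in $\theta$.*
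2. *$2(F-h)\le F_\theta-h\le\tilde O(F-h+N\theta)$. In particular, $F\le F_\theta$.*
3. *$\partial^2_\theta F_\theta(x)\le\tilde O(N)/\theta$.*

**Proof.** The function $H(y,\theta)=(K+\frac12)\langle w,y\rangle+\Psi+\Psi^0$ is jointly convex, because each term of $\Psi+\Psi^0$ is the perspective of a convex function. By (6) it is non-decreasing in $y$, and its partial derivatives in $y$ are $O(K)$. Since $F_\theta=H(f,\theta)-(K-\frac12)h$, part 1 follows. Part 2 follows from (2), (5) and Lemma 3.1.

For part 3, the second derivative of $\theta g_e(y/t_{e,m})$ is $\theta^{-1}\frac{d^2}{du^2}g_e(uz)|_{u=1}$, where $z=y/t_{e,m}$. At $u=1$, the first derivative of $\zeta(uz)$ is $\zeta$ minus $1/\Lambda$ times the sum of the entropies of $\pi$ on the two sides. Its absolute value is at most $|\zeta|+1$. The second derivative is $1/\Lambda$ times the sum of the two variances of $\ln\pi_i$, which is $O(\Lambda)$. Thus
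$$\frac{d^2}{du^2}g_e(uz)\Big|_{u=1}\le\exp(-|\zeta|)(|\zeta|+1)^2+O(\Lambda)=O(\Lambda).$$
The same bound holds for $g^0_e$. □

### 3.3. Stability of near-minimizers

For $i\in e$, let $\chi_{e,i}(x,\theta)$ be the vector that lists, for all $m$, the five numbers
$$\sqrt q,\quad\sqrt{1-q},\quad\sqrt{q^0},\quad\sqrt{1-q^0},\quad\sqrt{|e|q\pi_i}$$
evaluated at $z=f(x)/t_{e,m}$.

Fix $\theta_0$. Consider $x,x'\in X$ and $\theta,\theta'\in[\theta_0/2,\theta_0]$, and put
$$y=f(x),\quad y'=f(x'),\quad\tau=\frac{|\theta-\theta'|}{\theta_0},\quad D_{e,i}=\|\chi_{e,i}(x,\theta)-\chi_{e,i}(x',\theta')\|_2 .$$
A prime refers to $(x',\theta')$, and $\Delta$ denotes the change of a quantity between the two pairs.

**Lemma 3.3.** $\displaystyle\sum_{e}\sum_{i\in e}D_{e,i}^2\le\tilde O\Big(\frac{E_\theta(x)+E_{\theta'}(x')}{\theta_0}+N\tau^2\Big).$

**Proof.** For a group and a scale, put $\Xi=\frac12(g_e(z)+g_e(z'))-g_e(\frac{z+z'}2)$, and define $\Xi^0$ likewise from $g_e^0$. Let $B_I=\sum_I\sqrt{\pi_i\pi_i'}\le1$, and define $B_J$ likewise. Direct substitution gives
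$$\exp(-\Xi)=\sqrt{(1-q)(1-q')}+\sqrt{qq'}\,(B_IB_J)^{1/\Lambda}.$$
Using $\Xi\ge1-\exp(-\Xi)$ and $B^{1/\Lambda}\le1-(1-B)/\Lambda$, we get
$$\Xi\ge\tfrac12(\Delta\sqrt q)^2+\tfrac12(\Delta\sqrt{1-q})^2+\sqrt{qq'}\,(1-B_I)/\Lambda .$$
Moreover,
$$\sum_{i\in I}(\Delta\sqrt{q\pi_i})^2=(\Delta\sqrt q)^2+2\sqrt{qq'}\,(1-B_I).$$
The same relations hold for $J$ and for $g_e^0$. Hence $\sum_{i\in e}D_{e,i}^2\le O(\Lambda)|e|\sum_m(\Xi+\Xi^0)$.

Let $\alpha=\theta'/(\theta+\theta')$ and $(\bar x,\bar y,\bar\theta)=\alpha(x,y,\theta)+(1-\alpha)(x',y',\theta')$. Then $\alpha\theta=(1-\alpha)\theta'=\bar\theta/2$, so $\bar y/\bar\theta$ is the midpoint of $y/\theta$ and $y'/\theta'$. Since $f(\bar x)\le\bar y$ and $H$ is non-decreasing,
$$\frac{\bar\theta}{2K}\sum_{e,m}|e|(\Xi+\Xi^0)\le\alpha F_\theta(x)+(1-\alpha)F_{\theta'}(x')-F_{\bar\theta}(\bar x).$$
Now $F_\theta(x)\le F_\theta(\bar x)+E_\theta(x)$, and similarly for $x'$. By Lemma 3.2(3), the right side is at most $E_\theta(x)+E_{\theta'}(x')+\tilde O(N\tau^2\theta_0)$. □

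We next translate this into information about distances. For a group $e$, put $s=\theta_0|e|/c_e$ and $v=v_e(y)$. Let $\delta_i=\max_Iy-y_i$ on $I$ and $\delta_j=y_j-\min_Jy$ on $J$. Define
$$b=v^-+s,\qquad\sigma_i=\delta_i+b\quad(i\in e),\qquad\sigma_0=|v|+s .$$
The *slacks* $\sigma_i$ and $\sigma_0$ measure how precisely the distances in $e$ have to be compared.

**Lemma 3.4.** *There is an absolute constant $c_0>0$ such that, whenever $i,j\in e$ (possibly equal) and $D=\max(D_{e,i},D_{e,j})\le c_0$:*

1. *$\sigma_i'/\sigma_i$ and $\sigma_0'/\sigma_0$ lie in $[\Lambda^{-2},\Lambda^2]$.*
2. *$|\Delta(y_i-y_j)|\le\tilde O(D+\tau)(\sigma_i+\sigma_j)$ if $i,j$ are on the same side. For opposite sides, the same holds with $\sigma_i+\sigma_j+\sigma_0$.*
3. *$|\Delta y_i|\le\tilde O(D+\tau)(y_i+\sigma_i)$.*

**Proof.** Every interval $[A,2A]$ with $s\le A\le2^{O(\Lambda)}$ contains a scale $t$. The corresponding scale at $\theta'$ is $t'=t\theta'/\theta\le2t$. At a scale $t$ we have three observations.

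- If $t\ge\Lambda\sigma_i$, then $q\ge1/4$ and $\pi_i\ge1/(3|e|)$. So $\ln q$ and $\ln\pi_i$ change by $O(D)$.
- If $t\ge\sigma_0$, then $|\zeta|\le2$. So $\zeta=\ln(q/(1-q))$ changes by $O(D)$.
- If $t\ge\min_Jy$, then $|\zeta^0|\le1$. So $\zeta^0$ changes by $O(D)$.

Take $t\in[\Lambda\sigma_i,2\Lambda\sigma_i]$. For small $c_0$ we get $q'\ge1/8$ and $\pi_i'\ge1/(6|e|)$. The first inequality gives $v'\ge-3t'$. The second gives $\delta_i'\le t'$, because $\pi'_i\le\exp(-\Lambda\delta'_i/t')$. Hence $\sigma_i'\le\Lambda^2\sigma_i$. Taking $t\in[\sigma_0,2\sigma_0]$ gives $|\zeta'|\le3$, so $|v'|\le4t'$ and $\sigma_0'\le\Lambda^2\sigma_0$. Part 1 follows by symmetry.

For the other parts, use the identities
$$\frac{y_i}t=\frac{\ln\pi_i}\Lambda+\zeta-\zeta^0\quad(i\in I),\qquad\frac{y_j}t=-\frac{\ln\pi_j}\Lambda-\zeta^0\quad(j\in J).$$
Let $U$ be $y_i-y_j$ or $y_i$, and let $A$ be the last factor in the asserted bound. Then $|U|\le A$. Choose $t\in[\Lambda A,2\Lambda A]$.

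After cancellation, every term in the expression for $U/t$ changes by $O(D)$. In part 3 with $i\in I$, this uses the fact that $y_i+\sigma_i=\max(\max_Iy,\min_Jy)+s$ is at least both $\sigma_0$ and $\min_Jy$. Therefore
$$|\Delta U|\le O(D)t'+|U|\,|t'/t-1|=O(D+\tau)\,t.\qquad\square$$

## 4. Iterative procedure

We follow the minimizers of $F_\theta$ as $\theta$ decreases. An *epoch* goes from $\theta_0$ to $\theta_0/2$ through the values
$$\theta_k=\theta_0\Big(1-\frac k{2T}\Big),\qquad0\le k\le T.$$
Here $T\le2^\Lambda$ is a power of two, chosen in Section 4.4. Put $\beta=N\theta_0/T^2$. The iterates will satisfy
$$E_{\theta_k}(x_k)\le2\beta.\tag{7}$$

### 4.1. Keys and links

Each group has a positive *key* $\kappa_i$ for every $i\in e\cup\{0\}$, which serves as a rough estimate of $\sigma_i$. The clients of each side are the leaves of a fixed balanced binary tree. The *representative* of a node is the leaf below it with the least key, ties being broken by index.

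Each internal node has a *link* joining the representatives of its two children. The *size* of this link is the larger of their keys. One further link, of size $\kappa_0$, joins the representatives of the two roots. There are at most $N$ links in all, and a client belongs to $O(\Lambda)$ links of a given group.

A link $(i,j)$ of size $\kappa$ stores a number. It is *accurate at $x$* if this number is within $\Lambda^{-11}\kappa$ of $f_i(x)-f_j(x)$. To *refresh* the link is to store the exact difference.

Suppose that all links are accurate at $x$. A client $i$ is joined to the representative $i_0$ of its root by at most $\Lambda$ links, each of size at most $\kappa_i$. Adding the stored numbers along this path gives $\tilde y_i$ with
$$|\tilde y_i-(y_i-y_{i_0})|\le r_i:=\Lambda^{-10}\kappa_i.\tag{8}$$
Measure each side relative to its root representative. Interval arithmetic then gives intervals containing the maximum over $I$, the minimum over $J$ and each $\delta_i$. Using also the link between the roots, it gives intervals containing $v$, $b$, $\sigma_i$ and $\sigma_0$. We mark their endpoints by "lo" and "hi". The keys are *$\Gamma$-valid* if
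$$\sigma_i^{\rm lo}/\Gamma\le\kappa_i\le\Gamma\sigma_i^{\rm hi}\qquad(i\in e\cup\{0\}).$$

A *$\Gamma$-repair* at $x$ repeats the following while some key is invalid. Replace that key by $\sigma_i^{\rm hi}$ if it is too large, or by $\sigma_i^{\rm lo}$ if it is too small. Update the representatives, and refresh every link whose endpoints or size changed.

**Lemma 4.1.** *Let the links be accurate at $x$, let $\Gamma\in\{\Lambda^3,\Lambda^6\}$, and let the keys lie in $[s,2^{O(\Lambda)}]$.*

1. *Each change in a $\Gamma$-repair costs $\tilde O(d)$. It moves a key towards its true slack by a factor of at least $\Gamma$, without passing it. In particular, each key changes $O(\Lambda)$ times.*
2. *If the keys are $\Gamma$-valid, the intervals for $\sigma_i,\sigma_0,b,v$ have lengths $O(\Lambda^{-4})$ times $\sigma_i,\sigma_0,b,\sigma_0$, respectively. In particular, every key is within a factor $2\Gamma$ of its slack.*

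**Proof.** The direction and size of a change follow from $\sigma^{\rm lo}_i\le\sigma_i\le\sigma^{\rm hi}_i$. On one side, each validity condition compares $\tilde y_i+c\kappa_i$ with a number independent of $i$, where $c$ belongs to a fixed finite list. The endpoints of the intervals for the maximum and minimum are extremes of expressions of the same form.

Each node stores these extremes over its subtree, relative to its own representative. They are computed from its children and its link. Thus finding an invalid key, or processing a change, involves $O(\Lambda)$ nodes and distance evaluations. This proves part 1.

For part 2, put $\iota=\Lambda^{-4}$, so that $r_i\le\iota\sigma_i^{\rm hi}$. Let $i\in I$ maximize $\tilde y_i+r_i$. The interval for the maximum over $I$ has length at most $2r_i$, and $\sigma_i^{\rm hi}=2r_i+b^{\rm hi}$. This length is therefore $O(\iota)b^{\rm hi}$. The same holds for the minimum over $J$.

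As $b^{\rm hi}\le\sigma_0^{\rm hi}$, the intervals for $v$ and $\sigma_0$ have length $O(\iota)\sigma_0^{\rm hi}$. If $v^{\rm lo}\ge0$, then $b$ is known exactly. Otherwise $\sigma_0^{\rm hi}\le b^{\rm hi}+v^{\rm hi}-v^{\rm lo}$, so the interval for $b$ has length $O(\iota)b^{\rm hi}$. It follows that the interval for each $\sigma_i$ has length $O(\iota)\sigma_i^{\rm hi}$. Finally, each upper endpoint exceeds the true value by at most the length of its interval. □

With valid keys, a link $(i,j)$ of size $\kappa$ satisfies
$$\sigma_i+\sigma_j+|y_i-y_j|\le\tilde O(\kappa).\tag{9}$$
This is immediate within a side. For the link between the roots, we have $\sigma_0\le\tilde O(\kappa)$. Each of its endpoints has the least key on its side, and each side contains a client with slack $b\le\sigma_0$. This gives (9).

### 4.2. Keeping the links accurate

When a link $(i,j)$ of size $\kappa$ is refreshed at an iterate $x_k$, put $Z=\kappa+f_i(x_k)+f_j(x_k)$. Until its next refresh, we attach to it three functions of $x$, called its *rows*:
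$$\frac{f_i^p}{Z^p},\qquad\frac{f_j^p}{Z^p},\qquad\frac{f_i^p-f_j^p}{\kappa Z^{p-1}}.$$
Rows are sums of functions of one coordinate. This allows those that change by at least a threshold $\gamma$ to be found quickly (Lemma A.2).

Take $\gamma=\Lambda^{-C_1}$, with $C_1=C_1(p)$ large. We say that the structure is *ready at $x_k$* if:

- the keys are $\Lambda^3$-valid;
- each link satisfied (9) at the point of its last refresh;
- each row, evaluated at $x_k$, is within $2\Lambda\gamma$ of its value at that point.

**Lemma 4.2.**

1. *Suppose a link satisfied (9) at its last refresh. If its rows at $x$ are within $3\Lambda\gamma$ of their values at that refresh, it is accurate at $x$.*
2. *If the structure is ready at $x$, then, in the notation of Section 3.3,*
$$\sum_{\text{rows }u}[u(x')-u(x)]\le\tilde O\Big(\sum_{e,i}D_{e,i}^2+N\tau^2\Big).$$

**Proof.** Put $\gamma_1=(3\Lambda\gamma)^{1/p}\le1/8$. In part 1, the first two rows show that $y_i$ and $y_j$ have moved by at most $\gamma_1Z$ since the refresh. If $\kappa\ge Z/2$, their difference has moved by at most $4\gamma_1\kappa$.

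Suppose that $\kappa<Z/2$. Then $\max(y_i,y_j)\ge Z/4$ at the refresh. The third row equals $(y_i-y_j)\,\Omega/(\kappa Z^{p-1})$, where
$$\Omega(y_i,y_j)=p\int_0^1(uy_i+(1-u)y_j)^{p-1}\,du .$$
For non-negative arguments within $Z/6$ of their values at the refresh, $\Omega$ is within a constant factor of $Z^{p-1}$, and $|\nabla\Omega|=O(Z^{p-2})$. (For $1<p<2$, use the integrability of $u^{p-2}$. For $p=1$, $\Omega$ is constant.) Together with (9), this shows that $y_i-y_j$ has moved by $\tilde O(\gamma_1)\kappa$. The hidden factor does not depend on $C_1$, so part 1 holds for large $C_1$.

For part 2, consider a link $(i,j)$ of $e$ and let $D=\max(D_{e,i},D_{e,j})$. Suppose that $D+\tau$ is below a sufficiently small inverse power of $\Lambda$. Lemma 3.4 and (9) give
$$|\Delta(y_i-y_j)|\le\tilde O(D+\tau)\kappa,\qquad|\Delta y_i|,\,|\Delta y_j|\le\tilde O(D+\tau)Z\le Z/24 .$$
The first two rows then change by $\tilde O(D+\tau)$. So does the third. If $\kappa\ge Z/2$, it is $Z/\kappa$ times the difference of the first two. If $\kappa<Z/2$, use the bounds on $\Omega$.

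For larger $D+\tau$, the bound $[\Delta u]\le1\le\tilde O(D^2+\tau^2)$ is trivial. Summing over the links proves part 2. □

At $x_0$, set each key equal to its slack and refresh all links. When the next iterate $x_k$ is supplied, proceed as follows.

1. For every $l\ge0$ such that $2^l$ divides $k$, find all rows with $|u(x_k)-u(x_{k-2^l})|\ge\gamma$.
2. Refresh their links.
3. Perform a $\Lambda^3$-repair in the affected groups.

**Lemma 4.3.** *If the iterates satisfy (7), then w.h.p. the structure is ready at every iterate, and these updates cost $\tilde O((N+T)d)$ over the epoch.*

**Proof.** Assume readiness at $x_{k-1}$. Apply Lemmas 3.3 and 4.2(2) to the pairs $(x_{k-1},x_k)$ and $(x_{k-1},x_{k-2^l})$. Since $[a+b]\le2[a]+2[b]$,
$$\sum_u[u(x_k)-u(x_{k-2^l})]\le B_l:=\tilde O(N4^l/T^2).$$
By Lemma A.2, the test at level $l$ costs $\tilde O(d(B_l+1))$. It causes at most $B_l/\gamma^2$ refreshes. There are $T/2^l$ such tests, and
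$$\sum_l\frac T{2^l}B_l=\tilde O(N).\tag{10}$$

Suppose a link was last refreshed at step $k'$ and is not refreshed in item 2 of step $k$. The interval $(k',k]$ is a union of at most $2\Lambda$ dyadic intervals, on each of which its rows passed the test. Its rows have therefore moved by at most $2\Lambda\gamma$. By Lemma 4.2(1), all links are accurate when the repair starts. Unaffected groups retain their stored numbers and remain valid. After the repair, (9) holds at $x_k$, so the structure is ready.

It remains to count the changes of keys. Put $\Gamma=\Lambda^3$, and let $k_1<k_2<k_3$ be successive steps at which a given key changes. We apply Lemma 4.1.

- If the changes at $k_2$ and $k_3$ have opposite directions, the slacks at these two steps differ by a factor of at least $\Gamma$.
- If they have the same direction, the key moves by a factor of at least $\Gamma^2$. It starts within a factor $2\Gamma$ of the slack at $k_1$ and does not pass the slack at $k_3$.

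In either case, two of the three slacks differ by a factor of at least $\Gamma/2>\Lambda^2$. By Lemma 3.4(1), $\chi_{e,i}$ moves by more than $c_0$ between those steps. (For the key $\kappa_0$, use any fixed $i\in e$.) It therefore moves by at least $c_0/(2\Lambda)$ over some dyadic subinterval of $(k_1,k_3]$.

Disjoint triples of steps give distinct intervals. By Lemma 3.3 and the summation in (10), the squared movements over all dyadic intervals and all $(e,i)$ add up to $\tilde O(N)$. Hence there are $\tilde O(N)$ changes of keys in all. □

### 4.3. Evaluating the approximated objective

The function $\theta\mapsto\min_XF_\theta$ is convex. Taking second differences with step $\theta_0/(2T)$ and using Lemma 3.2(3), we obtain
$$E_{\theta_{k+1}}(x_k)\le2E_{\theta_k}(x_k)+\tilde O(\beta)\le A\beta/2\tag{11}$$
for a fixed $A=\tilde O(1)$, with $A\ge4$.

**Lemma 4.4.** *Suppose that $G\le\tilde O(N\theta_0)$, that $x_k$ satisfies (7), and that the structure is ready at $x_k$. Let $\theta$ be $\theta_k$ or, if $k<T$, $\theta_{k+1}$. Let $2^{-O(\Lambda)}\le\eta<1$. Given $x\in X$, a procedure costing*
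$$\tilde O(Nd/T^2)+\operatorname{poly}(dT/\eta)$$
*returns w.h.p. one of two answers:*

- *"far", in which case $E_\theta(x)>A\beta$;*
- *a number within $\eta(\beta+E_\theta(x))$ of $F_\theta(x)$.*

*The structure is left unchanged.*

**Proof.** We move the structure temporarily to $x$, estimate (4) by sampling, and undo the changes.

*Moving to $x$.* Lemmas 3.3, 3.4 and 4.2 provide a number $B$, with $1+N/T^2\le B\le\tilde O(1+N/T^2)$, having the following property. If $E_\theta(x)\le A\beta$, then $\sum_u[u(x)-u(x_k)]\le B$, and at most $B$ slacks change by a factor exceeding $\Lambda^2$.

Estimate this sum from $\tilde O(T^2)$ uniformly sampled rows, and answer "far" if the estimate exceeds $2B$. By Chernoff's bound, w.h.p. that answer is correct when given, and otherwise the sum is at most $4B$.

Use Lemma A.2 to find the rows that change by at least $\gamma$, and refresh their links at $x$. All links are now accurate at $x$, by Lemma 4.2(1). Perform a $\Lambda^6$-repair in the affected groups, answering "far" if more than $B$ distinct keys change. This answer is correct, because a key whose slack changed by a factor of at most $\Lambda^2$ is within a factor $2\Lambda^5$ of it and is never invalid.

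*Estimating one group.* At a scale $t\le b^{\rm lo}/\Lambda^2$, we have $\min_Jy\ge v^-\ge(\Lambda^2-2)t$, since $s\le2t$. Both $g_e$ and $g_e^0$ are then negligible. At every other scale, $b\le2\Lambda^2t$, and we estimate the two sums that define $\zeta$. We describe this for the side $I$; the side $J$ is symmetric.

Let $\tilde t$ be a power of $1+1/\Lambda$ within that factor of $t$. Let $\tilde\pi$ be the distribution on $I$ proportional to $\exp(\Lambda\tilde y_i/\tilde t)$. There are $\tilde O(1)$ possible values of $\tilde t$. Each tree node can therefore maintain the corresponding sums relative to its representative, and we can sample from $\tilde\pi$ in $\tilde O(1)$ operations.

Put $\psi_i=\Lambda\delta_i/t$, so that $\pi_i$ is proportional to $\exp(-\psi_i)$ and $\min_i\psi_i=0$. By (8) and Lemma 4.1, the error in $\tilde y_i$ is $O(\Lambda^{-4})(\delta_i+b)$. Hence $\tilde\pi_i$ is proportional to $\exp(-\psi_i\pm O(1+\psi_i/\Lambda))$.

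For $\psi_i\le\Lambda$ the two weights agree within a constant factor. For $\psi_i>\Lambda$ both are $O(1/M)$. It follows that $\pi_i=O(\tilde\pi_i+1/|I|)$. Sample $i$ from the equal mixture of $\tilde\pi$ and the uniform distribution, compute $y_i$ exactly, and divide $\exp(\Lambda y_i/t)$ by the sampling probability. This unbiased estimator of the sum is bounded by a constant times its mean. Thus, for a given $\eta_1$, we obtain the contribution of $e$ to $\Psi+\Psi^0$ within $\eta_1\theta_0|e|$, w.h.p., from $\tilde O(\eta_1^{-2})$ samples.

*Summing over the groups.* Maintain the numbers $W_e=c_e((v^{\rm hi})^++s)$ in a tree of partial sums. By Lemma 4.1, $W_e$ is within a constant factor of $c_ev^++\theta_0|e|$. The contribution of $e$ is therefore $\tilde O(W_e)$. Moreover, $\sum_eW_e=O(S+N\theta_0)$, where $S=F_\theta(x)-h(x)$.

Sampling $\tilde O(\eta_1^{-2})$ groups in proportion to $W_e$ estimates $\Psi+\Psi^0$ within $O(\eta_1)(S+N\theta_0)$. Lemma A.3 estimates $(K+\frac12)\rho(x)$ within the same error, and the affine function $h$ is evaluated exactly.

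Finally, Lemma 3.2(2) gives
$$S\le2(F_\theta(x)-F(x))\le2(E_\theta(x)+F_\theta(x^*)-F^*)\le2E_\theta(x)+\tilde O(N\theta_0).$$
Since $N\theta_0=T^2\beta$, it suffices to take $\eta_1=\eta/\tilde O(T^2)$. □

### 4.4. Solving the approximated problem

**Proposition 4.1.** *Suppose that $G\le\tilde O(N\theta)$ and $1/\xi=\tilde O(1)$. In $\tilde O(Md)+\operatorname{poly}(d)$ operations one can compute, w.h.p.:*

1. *a point of $X$ with $E_\theta\le N\theta$;*
2. *a level $L$ with $0<L-\min_XF_\theta\le N\theta/d$, and a random point whose law, given $L$, is within total variation distance $\xi$ of the uniform law on $\{x\in X:F_\theta(x)\le L\}$.*

**Proof.** Let $Q=\operatorname{poly}(d)$ be the bound in Lemma A.4, which is uniform over $T\le2^\Lambda$. Take for $T$ the least power of two that is at least $\max(Q,2Ad)$.

Start with $\theta_0=2^n\theta$, where $1\le n=O(\Lambda)$ is so large that every point of $X$ has excess at most $\beta$. This is possible by Lemma 3.2(1). Run $n$ epochs. Within an epoch, (11) and Lemmas 4.4 and A.4 produce from $x_k$ a point $x_{k+1}$ with $E_{\theta_{k+1}}(x_{k+1})\le\beta$. Lemma 4.3 then updates the structure. Since $\beta$ is halved between epochs, (7) holds throughout. An epoch costs
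$$\tilde O((N+T)d)+TQ\big(\tilde O(Nd/T^2)+\operatorname{poly}(dTQ)\big)=\tilde O(Md)+\operatorname{poly}(d).$$
In the last epoch, $A\beta=2AN\theta/T^2\le N\theta/d$. The last iterate gives part 1, and one more application of Lemma A.4 gives part 2. □

## 5. The algorithm and properties

Given $x$ and $\theta$, define a random rearrangement $w'$ as follows. Choose one of the $Y$ layers uniformly. In each of its groups $e$:

1. Choose $m$ with probability $2^{-m-1}q$, where $q$ is evaluated at $f(x)/t_{e,m}$. With the remaining probability, do nothing.
2. Draw $i\in I_e$ and $j\in J_e$ from the distributions $\pi$ at that scale.
3. Exchange $w_i$ and $w_j$ with probability $c_e/(256(w_j-w_i))$.

This is well defined by (3) and the disjointness of the groups, and it costs $\tilde O(Md)$. The formula for the gradient of $g_e$ gives
$$\mathbb E[w'\mid x]=w+\nabla_y\Psi(f(x),\theta)/K.\tag{12}$$

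**Lemma 5.1.** *Let $0<L-\min_XF_\theta\le N\theta/d$, and let $x$ be uniform on $\mathcal C=\{x\in X:F_\theta(x)\le L\}$. Then the gap $G'$ of the state $(w',x)$ satisfies*
$$\mathbb E\,G'\le\Big(1-\frac1{2K}\Big)G+\tilde O(N\theta).$$

**Proof.** Almost surely $x$ shares no coordinate with a demand point, so $(w',x)$ is a state. Apply the divergence theorem on $\mathcal C$ to the Lipschitz field $(F_\theta(x)-L)(x-x^*)$. It vanishes on $\partial\mathcal C\setminus\partial X$. Its outward flux through $\partial X$ is non-positive, because $x^*\in X$. Hence
$$\mathbb E\langle\nabla F_\theta(x),x-x^*\rangle\le d\,\mathbb E(L-F_\theta(x))\le N\theta .$$
As $F_\theta\ge F^*$, it follows that
$$\mathbb E\big[F_\theta(x)+\langle\nabla F_\theta(x),x^*-x\rangle\big]\ge F^*-N\theta.\tag{13}$$

Write $F_\theta=\Phi_1+\Phi_2$, where
$$\Phi_1=K\langle w,f\rangle+\Psi(f,\theta)-(K-1)h,\qquad\Phi_2=\rho/2+\Psi^0(f,\theta).$$
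By (6), $\Phi_2$ is convex. Its tangent at $x$, evaluated at $x^*$, is therefore at most $\Phi_2(x^*)\le G/2+\tilde O(N\theta)$.

Let $y=f(x)$, let $\ell'$ be the vector of tangents of $f$ at $x$, and put $h'=\langle w',\ell'\rangle$. The tangent of $\Phi_1$ at $x$, evaluated at $x^*$, equals
$$\Psi(y,\theta)-\langle\nabla_y\Psi,y\rangle+\langle Kw+\nabla_y\Psi,\ell'(x^*)\rangle-(K-1)h(x^*).$$
By convexity, the first two terms add up to at most $\Psi(0,\theta)=\tilde O(N\theta)$. By (12), the third is $K\,\mathbb E[h'(x^*)\mid x]$. Substituting in (13),
$$F^*\le\frac G2+K(F^*-\mathbb E\,G')-(K-1)(F^*-G)+\tilde O(N\theta),$$
which gives the assertion. □

Put $\bar G_r=5Md\,(1-\frac1{4K})^r$, and let $\bar r=\tilde O(1)$ be the first index with $\bar G_{\bar r}\le2^{-\Lambda}$. Let $\theta^{(r)}=\bar G_r/(\Lambda^{C_2}N)$. The constant $C_2$ is chosen so that, for $\theta=\theta^{(r)}$, the last term in Lemma 5.1 is at most $\bar G_r/(4K)$. Put $\xi=1/(20(\bar r+1))$.

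**Algorithm.** Normalize the problem as in Section 2. Start with $w=\lambda$ and a uniform $x^\circ\in X$. For $r=0,\dots,\bar r$:

1. Construct the groups of the current state.
2. Apply Proposition 4.1 with $\theta=\theta^{(r)}$.
3. If $r=\bar r$, output the point given by part 1 of that proposition. Otherwise, take the random point $x$ given by part 2 and pass to the state $(w',x)$.

A run that exceeds its time bound is stopped and returns $a_1$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Fix $1\le p<\infty$. Given $a_1,\dots,a_M\in\mathbb R^d$, weights $\omega_i\ge0$ and $0\le\lambda_1\le\dots\le\lambda_M$, and $0<\varepsilon<1$, the algorithm finds, with probability at least $2/3$, a point whose objective value in Problem (1) is at most $1+\varepsilon$ times the optimum. In the model of Section 2 it uses*
$$(Md+d^C)\log^{O(1)}(Md/\varepsilon)$$
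*operations, where the implied constants depend only on $p$.*

**Proof.** There are $\tilde O(1)$ rounds, each costing $\tilde O(Md)+\operatorname{poly}(d)$. This gives the running time.

Let $G_r$ be the gap at the start of round $r$. Since $|\ell_i|\le3d+1$ on $X$, we have $G_0\le\bar G_0$. Couple each sampled point with an exactly uniform one. Declare the run *failed* as soon as one of the following occurs:

- an event asserted w.h.p. does not hold;
- a sampled point differs from its uniform partner;
- $G_r>\bar G_r/\xi$ for some $r$.

Before failure, $G_r\le\tilde O(N\theta^{(r)})$, so Proposition 4.1 applies. Let $\mathcal A_r$ be the event that no failure occurs before round $r$. Since gaps are non-negative, Lemma 5.1 gives by induction
$$\mathbb E[G_{r+1}\mathbf 1_{\mathcal A_{r+1}}]\le\Big(1-\frac1{2K}\Big)\bar G_r+\frac{\bar G_r}{4K}=\bar G_{r+1}.$$
By Markov's inequality, the third kind of failure has total probability at most $(\bar r+1)\xi=1/20$. The same bound holds for the second kind. The first kind has negligible probability, since there are $2^{O(\Lambda)}$ such events.

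If the run does not fail, Lemma 3.2(2) with $\theta=\theta^{(\bar r)}$ shows that the output $x$ satisfies
$$F(x)\le F_\theta(x)\le F_\theta(x^*)+N\theta\le F^*+\tilde O(G_{\bar r}+N\theta)\le F^*+\tilde O(2^{-\Lambda}).$$
For large $C_0$ the error is at most $\varepsilon/(8M)$, as required in Section 2. □

Taking the best of $n$ independent runs reduces the failure probability to $3^{-n}$.

## 6. Concluding remarks

For fixed finite $p$, one algorithm solves the weighted median, center, cent-dian and $k$-centrum problems, and all other convex ordered median problems, in nearly linear time once $M\ge d^{C-1}$. Ties between distances, an optimum at a demand point and the number of distinct $\lambda$-weights have no effect on the bound.

The result concerns complexity in real arithmetic, and we report no computational experiments. The exponent $C$ and the logarithmic factors are large and have not been optimized. The gain over cutting planes is a factor $d$ in the leading term, so there is no gain in the plane. The theorem does not cover $p=\infty$ or different norms at different demand points, because the rows of Section 4.2 use a common finite exponent.

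## Appendix A

Sparse vectors are stored in balanced search trees.

**Lemma A.1.** *Let $\varphi(u)=|u|^p$ on $\mathbb R$ with $\nu=p$, or let $\varphi(u)=\|u\|_p$ on $\mathbb R^2$ with $\nu=1$. There are vectors $U(a)$ and $V(x)$, each having $\tilde O(1)$ non-zero entries and computable in $\tilde O(1)$ operations, such that for all $a$ and all $\|x\|_\infty\le1$,*
$$|\varphi(x-a)-\langle U(a),V(x)\rangle|\le2^{-\Lambda^2}(1+\|a\|_\infty)^\nu .$$

**Proof.** Let $l=2^{-2\Lambda^2}$, and let $c=c(p)>0$ be small. For each coordinate $k$, start from $[-1,1]$ and bisect every interval whose length exceeds both $l$ and $c$ times its distance to $a_k$. Only $O(1)$ intervals are bisected at each level. Each final interval either lies within $O(l)$ of $a_k$, or has length at most $c$ times its distance to $a_k$.

On a product of final intervals, replace the coordinates of $x-a$ of the first kind by 0. The error is $O(l)$. The resulting function extends holomorphically to the polydisc centered at the center of the cell, with radii equal to its side lengths. Indeed, for small $c$, each remaining term $(\pm(x_k-a_k))^p$ has positive real part there. The extension is bounded by $O((1+\|a\|_\infty)^\nu)$. By Cauchy's estimates, a Taylor polynomial of degree $O(\Lambda^2)$ gives the required accuracy on the cell. Its coefficients are obtained by power series arithmetic.

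Index the entries by pairs consisting of a dyadic box with sides at least $l$ and a monomial centered in that box. Let $U(a)$ list the Taylor coefficients on the final cells. Let $V(x)$ list the values of the monomials for all boxes containing $x$, with a fixed convention at endpoints. □

**Lemma A.2.** *A collection of $O(N)$ rows can be maintained with initial cost $\tilde O(Nd)$ and cost $\tilde O(d)$ per replacement, so as to answer the following query. Given $x,x'\in X$ and $B\ge1$ with $\sum_u[u(x)-u(x')]\le B$, list exactly the rows with $|u(x)-u(x')|\ge\gamma$, in $\tilde O(dB)$ operations. W.h.p. all answers are correct over any adaptively chosen sequence of $2^{O(\Lambda)}$ operations.*

**Proof.** We have $\omega_i(1+\|a_i\|_\infty)\le2$ and $Z\ge\kappa\ge2^{-O(\Lambda)}$. Applying Lemma A.1 to each coordinate, every row equals $\langle U_u,V(x)\rangle$ up to a negligible error, where both vectors have $\tilde O(d)$ non-zero entries.

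Give the positions in the collection binary labels of length $O(\Lambda)$. We may assume that $B$ is a power of two and $B=O(N)$. For each such $B$, assign the labels independently to $n=\lceil\Lambda^2B/\gamma^2\rceil$ buckets, and give them independent random signs. For each bucket, bit position and bit value, store the signed sum of the vectors $U_u$ with matching labels. A query evaluates all these sums against $V(x)-V(x')$.

Fix a row with $|\Delta u|\ge\gamma$. Another row with $|\Delta u|>1$ shares its bucket with probability at most $B/n$. In each sum of this bucket, the remaining rows contribute a centered random variable of variance at most $B/n$. By Chebyshev's inequality, with probability at least $1/2$ there is no such collision and all these contributions are below $\gamma/4$ in absolute value. The label is then recovered by choosing, at each bit position, the sum of larger absolute value.

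Use $O(\Lambda^2)$ independent copies, and evaluate every candidate exactly before reporting it. Until the first error, the answers are determined by the rows and the queries alone. The sequence of operations is therefore independent of the buckets and signs up to that time, and a union bound applies. □

**Lemma A.3.** *After $\tilde O(Md)$ preprocessing for a state, one can estimate $\rho(x)$ at any given $x\in X$, w.h.p. within $\eta\rho(x)$ plus a negligible error, in $\operatorname{poly}(d/\eta)$ operations.*

**Proof.** Fix a client $i$ and put $z=x^\circ-a_i$. Let $\mathbf n$ be the gradient of $\|\cdot\|_p$ at $z$, and put $r(y)=\|y\|_p-\langle\mathbf n,y\rangle$ for $y\in\mathbb R^d$. Then $f_i(x)-\ell_i(x)=\omega_ir(x-a_i)$.

Number the coordinates so that $|z_1|$ is largest. For $k\ge2$, define $r_k(y)$ in the same way as $r(y)$, using the planar vectors $(z_1,z_k)$ and $(y_1,y_k)$. We claim that
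$$d^{-2}\sum_{k\ge2}r_k\le r\le O(d)\sum_{k\ge2}r_k.\tag{14}$$

Let $\alpha$ be the dual norm of $(\mathbf n_1,\mathbf n_k)$, so that $\alpha\ge|\mathbf n_1|\ge1/d$. The planar gradient is $(\mathbf n_1,\mathbf n_k)/\alpha$. Hölder's inequality gives
$$\|y\|_p\ge\alpha\|(y_1,y_k)\|_p+\sum_{j\ne1,k}\mathbf n_jy_j .$$
Hence $r\ge\alpha r_k$, which proves the first inequality.

The second is immediate for $p=1$. For $p>1$, normalize $z_1=1$. Suppose first that $y_1>0$ and $|y_k|\le2y_1$ for all $k$. By homogeneity take $y_1=1$. Concavity of $u\mapsto u^{1/p}$ shows that $r(y)$ is at most the sum, over $k\ge2$, of the first-order Taylor remainders of $|u|^p$ from $z_k$ to $y_k$. The corresponding remainder of $(1+|u|^p)^{1/p}$ is $r_k$. The second derivative of this last function is
$$(p-1)|u|^{p-2}(1+|u|^p)^{1/p-2},$$
which on $[-2,2]$ is at least a constant times that of $|u|^p$. So $r=O(\sum_kr_k)$.

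In the remaining case, choose $k\ge2$ maximizing $|y_k|$. Then $|y_k|\ge2y_1$. This closed planar cone contains no vector $(1,z_k)$ with $|z_k|\le1$. Strict convexity and compactness give a constant $c=c(p)>0$ with
$$r_k\ge c\|(y_1,y_k)\|_p\ge c\|y\|_p/d\ge c\,r/(2d).$$
This proves (14).

By Lemma A.1, the function $w_i\omega_i\sum_kr_k(x-a_i)$ equals $\tilde\rho_i(x)=\langle U_i,V(x)\rangle$ up to a negligible error. Here $U_i$ has $\tilde O(d)$ non-zero entries. The vector $V(x)$ covers all pairs of coordinates and the affine terms, and has $\tilde O(d^2)$ non-zero entries. Adding a negligible constant makes $\tilde\rho_i$ a positive overestimate.

Store the partial sums of the $U_i$ in a balanced binary tree. By descending the tree, we can draw $i$ with probability proportional to $\tilde\rho_i(x)$ in $\tilde O(d^2)$ operations. Dividing $w_i(f_i-\ell_i)(x)$ by this probability gives an unbiased estimator of $\rho(x)$. By (14), it is at most $O(d^3)\rho(x)$ plus a negligible quantity. Averaging $\operatorname{poly}(d/\eta)$ copies finishes the proof. □

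The last lemma uses two known facts about a convex body $\mathcal C\subset\mathbb R^d$. Recall that the ball walk proposes a uniform point in a ball around its current position and moves there if the proposal lies in $\mathcal C$.

**(S1)** [17,18] Suppose that $\mathcal C$ contains a unit ball and has diameter $O(d)$. Started from a density at most $3/\operatorname{vol}\mathcal C$, the lazy ball walk with a suitable radius is within total variation distance $\xi$ of the uniform law after a number of steps polynomial in $d/\xi$.

**(S2)** [18] From a number of independent uniform points of $\mathcal C$ polynomial in $d/\xi$, one can compute in polynomial time an affine map such that, with probability at least $1-\xi$, the image of $\mathcal C$ contains a unit ball and has diameter $O(d)$.

**Lemma A.4.** *Let $\varphi$ be convex and $2^{O(\Lambda)}$-Lipschitz on $X$, with excess $E=\varphi-\min_X\varphi$. Let $\beta\ge2^{-O(\Lambda)}$, $4\le A=\tilde O(1)$ and $1/\xi=\tilde O(1)$. Suppose we have a point $x_0$ with $E(x_0)\le A\beta/2$ and a procedure that answers as in Lemma 4.4. There is $Q=\operatorname{poly}(d)$ such that at most $Q$ calls with $\eta=1/Q$, and $\operatorname{poly}(d)$ further operations, yield w.h.p.:*

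1. *a level $L$ with $0<L-\min_X\varphi\le A\beta$, and a point whose law, given $L$, is within total variation distance $\xi$ of the uniform law on $\mathcal C=\{x\in X:\varphi(x)\le L\}$;*
2. *a point with $E\le\beta$.*

**Proof.** Put $\mu=\beta/(20d)$ and $\nu=\eta(A+1)\beta$. We will have $\nu\ll\mu$. Let $L$ be the estimate of $\varphi(x_0)$ plus $2\mu$. Accept a point of $X$ if the procedure returns a number at most $L-\nu$.

Accepted points belong to $\mathcal C$, and all points with $\varphi\le L-2\nu$ are accepted. Since $\varphi(x_0)\le L-\mu$, convexity shows that the test can err only on
$$\mathcal C\setminus\big(x_0+(1-2\nu/\mu)(\mathcal C-x_0)\big).$$

Let $\mathcal C_j=\mathcal C\cap(x_0+r_j(X-x_0))$, with $r_{j+1}=\min(1,(1+1/d)r_j)$. Choose $r_0=2^{-O(\Lambda)}$ so small that $\mathcal C_0$ is a cube. After $\tilde O(d)$ stages, $\mathcal C_j=\mathcal C$. We have
$$\mathcal C_j\subset\mathcal C_{j+1}\subset x_0+(1+1/d)(\mathcal C_j-x_0).$$
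Thus successive volumes differ by a factor below 3, and a map given by (S2) for $\mathcal C_j$ also serves for $\mathcal C_{j+1}$.

Draw enough independent uniform points from $\mathcal C_0$ for all the stages. At stage $j$, spend a fresh batch on (S2), and move each remaining point by the ball walk in $\mathcal C_{j+1}$. With exact membership tests, (S1) allows us to couple the points after each stage with independent uniform ones. A total of $\operatorname{poly}(d)$ steps, independent of $\eta$, makes the overall error probability at most $\xi/2$.

In this coupled process, every position at stage $j$ has density at most $3/\operatorname{vol}\mathcal C_{j+1}$, and hence so does every proposal. The points of $\mathcal C_{j+1}$ on which our test can err form a fraction at most $2d\nu/\mu$ of its volume. A given proposal is therefore such a point with probability at most $6d\nu/\mu$. Taking $1/\eta=\operatorname{poly}(d)$ large enough proves part 1.

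For part 2, repeat this construction with $\xi=1/4$. Store the estimate at the current point, use it to define $L$, and replace the current point whenever the sample has a smaller estimate. Let $\hat E$ be the stored estimate minus $\min_X\varphi$. It never increases, and it is within $\nu$ of the true excess.

The copy of $\mathcal C$ shrunk by the factor $1-1/(2d)$ towards a minimizer has at least half the volume of $\mathcal C$. So, with probability at least $1/4$, a repetition replaces $\hat E$ by at most $(1-\frac1{2d})\hat E+3\mu$. The fixed point of this recurrence is $6d\mu=0.3\beta$. After $\tilde O(d)$ repetitions the excess is w.h.p. at most $\beta$. □

## References

[1] Puerto J, Fernández FR. Geometrical properties of the symmetrical single-facility location problem. Journal of Nonlinear and Convex Analysis 2000;1:321–42.

[2] Nickel S, Puerto J. Location theory: a unified approach. Berlin: Springer; 2005.

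[3] Rodríguez-Chía AM, Nickel S, Puerto J, Fernández FR. A flexible approach to location problems. Mathematical Methods of Operations Research 2000;51:69–89.

[4] Espejo I, Rodríguez-Chía AM, Valero C. Convex ordered median problem with ℓ_p-norms. Computers & Operations Research 2009;36:2250–62.

[5] Blanco V, Puerto J, El Haj Ben Ali S. Revisiting several problems and algorithms in continuous location with ℓ_p norms. arXiv:1312.7473; 2013.

[6] Lee YT, Sidford A, Wong SC. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.

[7] Jiang H, Lee YT, Song Z, Wong SC. An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC 2020.

[8] Cohen MB, Lee YT, Miller G, Pachocki J, Sidford A. Geometric median in nearly linear time. STOC 2016.

[9] van den Brand J, Lee YT, Sidford A, Song Z. Solving tall dense linear programs in nearly linear time. STOC 2020.

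[10] van den Brand J, Lee YT, Liu YP, Saranurak T, Sidford A, Song Z, Wang D. Minimum cost flows, MDPs, and ℓ_1-regression in nearly linear time for dense instances. STOC 2021.

[11] Liu YP, Peng R, Tang C, Weng A, Yang J. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003; 2025.

[12] Charikar M, Chen K, Farach-Colton M. Finding frequent items in data streams. Theoretical Computer Science 2004;312:3–15.

[13] Cormode G, Muthukrishnan S. What's hot and what's not: tracking most frequent items dynamically. ACM Transactions on Database Systems 2005;30:249–78.

[14] Callahan PB, Kosaraju SR. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. Journal of the ACM 1995;42:67–90.

[15] Basch J, Guibas LJ, Hershberger J. Data structures for mobile data. Journal of Algorithms 1999;31:1–28.

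[16] Greengard L, Rokhlin V. A fast algorithm for particle simulations. Journal of Computational Physics 1987;73:325–48.

[17] Lovász L, Simonovits M. Random walks in a convex body and an improved volume algorithm. Random Structures & Algorithms 1993;4:359–412.

[18] Kannan R, Lovász L, Simonovits M. Random walks and an O*(n^5) volume algorithm for convex bodies. Random Structures & Algorithms 1997;11:1–50.

[19] Belloni A, Liang T, Narayanan H, Rakhlin A. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.

[20] Adil D, Kyng R, Peng R, Sachdeva S. Iterative refinement for ℓ_p-norm regression. SODA 2019.
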